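# One Half Is the Critical Regressor Degree for Two Adaptive-Robust Laws on Multi-Joint Euler-Lagrange Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lumped uncertainty of an Euler-Lagrange (EL) system grows quadratically with the error state $\xi$. Adaptive-robust controllers therefore build their switching gain on the regressor $(1,\|\xi\|,\|\xi\|^2)$. This work asks how far the top degree $p>0$ can be lowered, for the increase-decrease law of Roy, Basu Roy and Kar and for the leakage law that succeeded it. With two or more degrees of freedom, a fixed controller of either type keeps all solutions of all standard EL plants bounded if and only if $p>1/2$. The quadratic term is thus unnecessary. Under the increase-decrease law it is also costly: a large initial position error $R$ produces a peak torque of order $R^3$ with the term and of order $R^2$ without it. For each $0<p<1/2$ and each sliding surface, a smooth periodic inertia matrix is constructed for which an open set of initial states diverges exponentially, whatever the remaining controller parameters. At $p=1/2$ the outcome depends on the adaptation rate.

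**Index Terms:** Adaptive-robust control, Euler-Lagrange systems, critical exponent, switching gain, averaging.

## I. Introduction

### A. Background

Adaptive-robust control estimates a bound on the uncertainty instead of the uncertainty itself. The idea goes back to Corless and Leitmann [2] and was applied to manipulators in [3]. Adaptive sliding mode designs such as [4] take the bound to be an unknown constant.

For EL systems, Roy, Basu Roy and Kar [1] use the bound $\theta_0^*+\theta_1^*\|\xi\|+\theta_2^*\|\xi\|^2$. Their Adaptive Switching-gain based Robust Control (ASRC) has one gain for each term, and the gains rise or fall with the trend of the tracking error. They give a second version, of degree one, for plants without Coriolis forces. Roy, Baldi and Fridman [5] obtain ultimate boundedness with a leakage update. The quadratic regressor remains in use in recent EL designs [6].

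In these designs the regressor grows as fast as the assumed bound. Funnel and barrier controllers [7], [8] use singular gains instead. Linear feedback can also track globally when it is supplied with model feedforward and plant-dependent gains [9]. Critical exponents are known in discrete-time adaptive control [10], [11], where they limit the growth of the plant. None of these results determines how much growth the regressor needs.

### B. Motivation

The two versions of ASRC invite a simple question. What happens if the version meant for Coriolis-free plants is applied to a plant with Coriolis forces? More generally, what is the least admissible degree?

The usual Lyapunov argument gives no answer, because for $p<2$ there need not be a true parameter vector to estimate. A heuristic count suggests one. While the error grows to size $R$, a gain driven by $\|\xi\|^p$ times the filtered error reaches size $R^{p+1}$. It then produces a force of size $R^{2p+1}$, against Coriolis forces of size $R^2$. The two balance at $p=1/2$.

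This count proves neither direction. The ASRC gains can decrease, so they need not accumulate. Coriolis forces do no work, so their dominance need not cause instability.

### C. Contribution

The following results hold for plants with Properties 1–4 below.

- For $p>1/2$, both laws give bounded signals and an ultimate error bound independent of the initial data, for every tuning. An inequality on the ASRC parameters alone makes this bound independent of the plant (Theorem 1).
- For ASRC, removing the quadratic term lowers the worst-case peak torque from cubic to quadratic order in the initial error (Theorem 2).
- For $0<p\le1/2$ and at least two degrees of freedom, every tuning of either law fails on some plant, even without gravity, friction or disturbance (Theorem 3).

The proofs use three known ideas: capture by a large gain, as in high-gain adaptive control [12], an output-to-state inequality in the sense of [13], and first-order averaging [14]. The new ingredients are a monotone quantity hidden in ASRC and a mechanical ratchet powered by the state dependence of the switching gain.

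### D. Organization and Notations

Section II defines the controllers and proves the positive results. Section III constructs the diverging system. Section IV concludes.

The Euclidean norm and its induced norm are denoted by $\|\cdot\|$. The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the plant, the reference and the tuning, but not on the initial state. The relation $a\asymp b$ means $cb\le a\le Kb$. Differential relations hold almost everywhere.

## II. Controller Design

### A. Problem Formulation

Consider
$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)+f(\dot q)+d(t)=\tau,\qquad q\in\mathbb R^n. \tag{1}$$
Here $M$ is symmetric and continuously differentiable, $C,g,f$ are continuous, and $d$ is measurable. As in [1], the following hold with unknown constants.

**Property 1:** $\dot M-2C$ is skew symmetric.

**Property 2:** $g$ and $d$ are bounded, and $\|f(\dot q)\|\le f_b\|\dot q\|$.

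**Property 3:** $0<\mu_1I\le M(q)\le\mu_2I$.

**Property 4:** $\|C(q,\dot q)\|\le C_b\|\dot q\|$.

The reference $q^d$ and its first two derivatives are bounded. Fix symmetric positive definite matrices $\Omega$ and $G$, and put
$$e=q-q^d,\quad \xi=[e^T\ \dot e^T]^T,\quad s=\dot e+\Omega e=\Gamma\xi,\quad \omega=\lambda_{\min}(\Omega),$$
where $\Gamma=[\Omega\ I]$. Then
$$M\dot s=\tau-Cs+\sigma,\qquad \|\sigma\|\le K(1+\|\xi\|)^r, \tag{2}$$
with $\sigma=C(\Omega e-\dot q^d)+M\Omega\dot e-M\ddot q^d-g-f-d$. One can take $r=2$ in general and $r=1$ if $C\equiv0$.

### B. Adaptive-Robust Laws of Degree $p$

Choose exponents $0=p_0<\dots<p_m=p$, with $m\ge1$, and a layer width $\varpi>0$. The control is
$$\tau=-e-Gs-\hat\rho\,\frac{s}{\max\{\|s\|,\varpi\}}, \tag{3}$$
$$\hat\rho=\sum_{i=0}^m\hat\theta_i\|\xi\|^{p_i}+\gamma. \tag{4}$$
The *gains* are $\hat\theta_0,\dots,\hat\theta_m,\gamma$. All design constants below are positive.

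**Law A (increase-decrease):**
$$\begin{aligned}\dot{\hat\theta}_i&=\alpha_i(u_+-u_-)\|\xi\|^{p_i}\|s\|,\\ \dot\gamma&=\alpha_\gamma\big(u_+\|s\|-u_-\varsigma\|\xi\|^{p+2}\big),\end{aligned} \tag{5}$$
with $\hat\theta_i(0)\ge0$ and $\gamma(0)\ge\beta$. For $\|s\|<\varpi$, one sets $u_\pm=0$. Otherwise a Borel rule, depending on $\xi$ and the gains, selects $(u_+,u_-)=(1,0)$ or $(0,1)$. The rule must select $(1,0)$ when $\gamma\le\beta$ or some $\hat\theta_i\le0$.

ASRC is the rule that, away from these floors, selects $(1,0)$ exactly when $e^T\dot e>0$. The two controllers of [1] have $p_i=i$, with $p=2$ and $p=1$.

Solutions are maximal Filippov solutions [15]. They satisfy (5) with measurable $u_\pm\ge0$. The sum $u=u_++u_-$ is at most $1$, equals $1$ for $\|s\|>\varpi$, and equals $0$ for $\|s\|<\varpi$. No gain can decrease while it is below its floor, so $\hat\theta_i\ge0$ and $\gamma\ge\beta$ at all times.

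**Law B (leakage):** Here $\gamma\equiv0$, and the update is of the type used in [5]:
$$\dot{\hat\theta}_i=\alpha_i\|\xi\|^{p_i}\|s\|-\ell_i\hat\theta_i,\qquad\hat\theta_i(0)\ge0. \tag{6}$$

### C. Stability Analysis

The size of the error is measured by
$$N=\max\big\{(\dot e^TM\dot e/\mu_2)^{1/2},\ 2\|\Omega\|\|e\|\big\}\asymp\|\xi\|.$$
Let $\bar s=\|s\|$ if $\|s\|>\varpi$, and $\bar s=0$ otherwise. The first two lemmas concern (3) with an arbitrary $\hat\rho(t)\ge0$, so their constants do not depend on the adaptation rates.

**Lemma 1.** There are $c_1>0$ and $L_0\ge1$ such that
$$\dot N\le c_1\bar s-\tfrac\omega2N\quad\text{whenever }N\ge L_0. \tag{7}$$

*Proof.* Equation (1) reads $M\ddot e+C\dot e=\tau-(M\ddot q^d+C\dot q^d+g+f+d)$. Properties 1–4 give
$$\tfrac12\tfrac{d}{dt}(\dot e^TM\dot e)\le K(1+\|\xi\|)\|\dot e\|-\frac{\hat\rho\,\dot e^Ts}{\max\{\|s\|,\varpi\}}.$$
Let $N\ge1$. At almost every time, $\dot N$ is the derivative of an entry that attains the maximum.

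If the first entry does, then $\|\dot e\|\ge N\ge2\|\Omega\|\|e\|$. Hence $\dot e^Ts\ge0$ and $\|s\|\ge N/2$, and the display gives $\dot N\le KN$. If the second entry does, use $\frac d{dt}\|e\|\le\|s\|-\omega\|e\|$.

In both cases $\dot N+\omega N\le c_1\|s\|$ for a suitable $c_1$. Take $L_0=\max\{1,2c_1\varpi/\omega\}$. ∎

Put
$$S=(s^TMs)^{1/2},\qquad S_0=\tfrac12\sqrt{\mu_1}\,\varpi,\qquad\delta=\tfrac12\sqrt{\mu_1/\mu_2}.$$
If $S\le S_0$, then $\|s\|\le\varpi/2$. If $S\ge S_0$, then $\|s\|\ge\delta\varpi$ and $\|\xi\|\ge\delta\varpi/\|\Gamma\|$.

**Lemma 2.** There are $A\ge1$ and $B_0,c_2>0$ with the following property. Let $R\ge1$ and $N(t_1)\le R$. Suppose that on $[t_1,t_2]$
$$\hat\rho\ge B_0\|\xi\|^r\quad\text{whenever }S\ge S_0\text{ and }N\le3AR. \tag{8}$$
Then, on $[t_1,t_2]$,
$$N(t)\le A\big(R\exp(-c_2(t-t_1))+1\big), \tag{9}$$
$$S\dot S\le-c_2S^2-\tfrac\delta2\hat\rho\|s\|\quad\text{whenever }S\ge S_0. \tag{10}$$

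*Proof.* For $S\ge S_0$, equation (2) and Property 1 give
$$S\dot S\le-s^TGs+(\|e\|+\|\sigma\|-\delta\hat\rho)\|s\|.$$
On this set $\|\xi\|$ is bounded below, so $\|e\|+\|\sigma\|\le\frac\delta2B_0\|\xi\|^r$ for some $B_0$. Let $c_2=\min\{\lambda_{\min}(G)/\mu_2,\omega/2\}$. As long as $N\le3AR$, (10) holds, and therefore
$$S(t)\le\max\{S_0,\ S(t_1)\exp(-c_2(t-t_1))\}.$$
Integrating $\dot e=-\Omega e+s$ gives (9), with $A$ depending only on $\mu_1,\mu_2,\Omega,\varpi$. The right side of (9) is at most $2AR$, so the level $3AR$ is never reached. ∎

Set $k=\max\{r-p,1\}$. On the set described in (8), $\|\xi\|^{r-p}\le KR^k$. Hence there is a $B>0$, independent of the adaptation rates, such that (8) follows from
$$\hat\theta_m\ge BR^k. \tag{11}$$

Each gain of Law A may fall. At large errors, however, one combination of the gains rises in both modes.

**Lemma 3.** Under Law A, let $Z=\hat\theta_m/\alpha_m-\gamma/\alpha_\gamma$. There is $L\ge L_0$ such that
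$$\dot Z\ge\tfrac12u\|\xi\|^p\|s\|\quad\text{whenever }N\ge L. \tag{12}$$

*Proof.* By (5),
$$\dot Z=u_+(\|\xi\|^p-1)\|s\|+u_-\|\xi\|^p(\varsigma\|\xi\|^2-\|s\|).$$
Choose $L$ so that $N\ge L$ implies $\|\xi\|^p\ge2$ and $\varsigma\|\xi\|\ge2\|\Gamma\|$. ∎

**Lemma 4.** Under Law A, there are $c_3,K_0>0$ with the following property. Let $R=\max\{1,N(t_1)\}$, and suppose that one of these conditions holds at time $t_1$:

(a) $\hat\theta_m\ge BR^k+c_3\alpha_mR+1$;

(b) $N\le L$ and some gain is at least $K_0$.

Then, for all $t\ge t_1$, the solution exists, $N\le KR$, and no gain exceeds its value at $t_1$ by more than $KR$. Moreover, $S\le S_0$ from some finite time on.

*Proof.* As long as (10) applies, $S$ decays exponentially until it reaches $S_0$. It then stays at or below $S_0$, where the gains are frozen.

In case (a), Lemma 2 applies as long as (11) holds. Integrating (10) over the times at which $S>S_0$ gives
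$$\int\|\xi\|^p\|s\|\,dt\le\frac{S(t_1)^2}{\delta BR^k}\le c_3R$$
for a suitable $c_3$, because $k\ge1$. Thus $\hat\theta_m\ge BR^k+1$ throughout, and (11) never fails. Since $\|\xi\|$ is bounded below at these times, the same integral bounds the increase of every gain by $KR$.

In case (b), use Lemma 2 with $L$ in place of $R$. On the set in (8), $\|\xi\|$ is bounded above and below. So (8) holds as long as the gain in question exceeds a fixed constant $K_1$. Meanwhile, the time needed to reach $S_0$ and all the rates in (5) are bounded. The gains therefore change by at most a fixed $K_2$. Take $K_0=K_1+K_2+1$. ∎

**Theorem 1.** Let (1) satisfy Properties 1–4. Assume that $p>1/2$, or that $C\equiv0$ and $p>0$.

(i) Under Law A or Law B, with any tuning, every solution exists on $[0,\infty)$, and $\xi$, $\tau$ and the gains are bounded. Also $\limsup_{t\to\infty}\|\xi\|\le K$, with $K$ independent of the initial state and the initial gains.

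(ii) Under Law A, suppose in addition that
$$\varsigma\varpi^{p+1}>\|\Gamma\|^{p+2}. \tag{13}$$
Then the gains converge, $\limsup\|s\|\le\varpi$ and $\limsup\|e\|\le\varpi/\omega$.

Both conclusions also hold for $p=1/2$ if $\alpha_m$ exceeds a threshold determined by the plant, the reference and the other design constants.

*Proof.* The hypotheses give $p+1>k$. In the additional case $p=1/2$, take $r=2$, so that $p+1=k$.

**Case (1): Law A.** Let $t_1$ be the first time at which (a) or (b) holds. If there is none, let $t_1$ be the end of the interval of existence.

Consider an excursion, that is, an interval $[t_0,t]\subset[0,t_1)$ on which $N\ge L$, with $t_0=0$ or $N(t_0)=L$. Since $u\|s\|\ge\bar s$, Lemmas 1 and 3 give
$$\dot Z\ge c_4\big(\tfrac d{dt}N^{p+1}+\tfrac\omega2N^{p+1}\big),$$
where $c_4>0$ is independent of the adaptation rates. Integrate this inequality, using $Z(t)\le\hat\theta_m(t)/\alpha_m$, $Z(t_0)\ge-\gamma(t_0)/\alpha_\gamma$ and the failure of (a) at time $t$. With $N=N(t)$, the result is
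$$\Big[c_4N^{p+1}-\frac{BN^k+1}{\alpha_m}-c_3N\Big]+\frac{c_4\omega}2(t-t_0)\le c_4N(t_0)^{p+1}+\frac{\gamma(t_0)}{\alpha_\gamma}. \tag{14}$$
The bracket is at least $cN^{p+1}-K$ if $p+1>k$. The same is true for $p=1/2$ if $\alpha_m>B/c_4$. So (14) bounds both the height and the duration of the excursion. By (5), it also bounds the gains during the excursion.

Before $t_1$, all gains are below $K_0$ whenever $N\le L$, because (b) fails. Hence the bounds for all excursions except the initial one are independent of the solution. If (a) or (b) eventually holds, Lemma 4 applies from that time on and gives $\limsup\|\xi\|\le K\varpi$. This proves (i) for Law A.

For (ii), let $\nu=\varsigma\varpi^{p+1}/\|\Gamma\|^{p+2}>1$. Then $\varsigma\|\xi\|^{p+2}\ge\nu\|s\|$ whenever $\|s\|\ge\varpi$. It follows that
$$\frac d{dt}\Big((1+\nu)\frac{\hat\theta_0}{\alpha_0}-\frac{2\gamma}{\alpha_\gamma}\Big)\ge(\nu-1)u\|s\|.$$
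The gains are bounded, so $\int_0^\infty u\,dt<\infty$. By (5), the gains converge. The set of times with $\|s\|>\varpi$ has finite measure and $\dot s$ is bounded, so $\limsup\|s\|\le\varpi$. The bound on $e$ follows from $\dot e=-\Omega e+s$.

**Case (2): Law B.** By (6), the gains stay bounded as long as $\xi$ does. Put $T_0=4/\omega$, and choose $T_1$ with $A\exp(-c_2T_1)\le1/8$. Let $R=N(t_0)\ge R_*$, where $R_*\ge\max\{2L_0,4A\}$ is fixed below.

Let $t_1$ be the first time at which $N$ reaches $R/2$ or $2R$, or $t_0+T_0$ if that is earlier. Suppose $N(t_1)\ne R/2$. Lemma 1 gives
$$c_1\int_{t_0}^{t_1}\|s\|\,dt\ge N(t_1)-R+\frac\omega2\int_{t_0}^{t_1}N\,dt\ge\frac R2.$$
Therefore, on $[t_1,t_1+T_1]$,
$$\hat\theta_m\ge c\,\alpha_m\exp(-\ell_m(T_0+T_1))R^{p+1},$$
with $c$ independent of $\alpha_m$. This exceeds $B(2R)^k$ if $R_*$ is large or, for $p=1/2$, if $\alpha_m$ is large. Lemma 2, applied with $2R$, gives $N\le3AR$ on this interval and $N(t_1+T_1)\le R/2$.

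In every case, $N$ falls from $R$ to $R/2$ within time $T_0+T_1$ without exceeding $3AR$. Hence $N$ is bounded, and eventually $N\le3AR_*$. ∎

**Remark 1.** The proof of [1, Theorem 2] bounds the gains on each interval of increase and then infers a bound for all time. The bound on each interval depends on the starting value of the Lyapunov function, which may grow between intervals. Theorem 1 with $p=2$ supplies the missing boundedness argument.

**Remark 2.** Some condition like (13) is necessary. Take the ASRC rule with $\Omega=I$. Then $u_->0$ implies $e^T\dot e\le0$, hence $\|s\|\le\|\xi\|$, and the proof of (ii) needs only $\varsigma\varpi^{p+1}>1$. If instead $\varsigma\varpi^{p+1}<1$, take
$$\dot e=0,\qquad\|e\|=\varsigma^{-1/(p+1)}>\varpi,\qquad u_\pm=\tfrac12.$$
For constant $q^d$, any gains above their floors and a suitable constant $d$, this is a Filippov equilibrium outside the layer.

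### D. Comparison with the Quadratic Regressor

**Theorem 2.** Let (1) satisfy Properties 1–4. Use Law A with $p>1/2$, and fix the tuning and the initial gains. If $R=\|\xi(0)\|\ge1$, every solution satisfies
$$\sup_t\|\xi\|\le KR,\qquad\sup_t\|\tau\|\le KR^{\max\{2,\,p+1\}}.$$
If moreover $p\ge1$, $\dot e(0)=0$ and $R$ is large, then $\sup_t\|\tau\|\ge cR^{p+1}$.

*Proof.* Take $r=2$, and define $t_1$ as in Case (1). On the initial excursion, (14) gives $N\le KR$. The failure of (a) then gives $Z\le KR^k$. By (12), $\int u\|\xi\|^p\|s\|\,dt\le KR^k$ on this excursion, so every gain is at most $KR^k$.

From the end of this excursion until $t_1$, the error and the gains are bounded independently of $R$. After $t_1$, Lemma 4 applies. Hence $N\le KR$ and $\hat\rho\le KR^{k+p}$ at all times, and $k+p=\max\{2,p+1\}$.

Now let $p\ge1$ and $\dot e(0)=0$. The bounds just proved and (1) give $\|\ddot e\|\le KR^{p+1}$. Let $t_*=c'R^{-p}$, with $c'$ small and fixed. On $[0,t_*]$ one has $\|\dot e\|\le\omega R/4$ and $\|e\|\ge R/2$, and hence $\|s\|\ge\omega R/4$. For large $R$, (12) gives $\hat\theta_m(t_*)\ge cR$. Therefore $\|\tau(t_*)\|\ge cR^{p+1}-KR$. ∎

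On every plant of the class, the worst-case peak torque thus has order $R^3$ for $p=2$ and order $R^2$ for $p=1$. The latter is the order of the uncertainty bound (2).

## III. Sharpness: A Mechanical Ratchet

**Theorem 3.** Let $n\ge2$, $0<p\le1/2$ and $\Omega$ be given. There are a constant $c_*>0$ and a smooth positive definite matrix $M_0(q)$, $2\pi$-periodic in each coordinate, that depend only on $n,p,\Omega$ and have the following property.

Let $M=\mu M_0$ with $\mu>0$, and let $C$ be given by the Christoffel symbols of $M$. Take any $g,f,d$ with Property 2 and any reference as in Section II-A. Use Law A or Law B, with any choice of the remaining design constants and initial gains. If $p=1/2$, assume $\alpha_m\le c_*\mu$.

Then there is a nonempty open set of initial states $(q,\dot q)$ from which every solution satisfies $\|e(t)\|\ge c\exp(ct)$ for all $t\ge0$.

This plant has Property 1 by the choice of $C$. It has Properties 3 and 4 by periodicity.

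The idea is to let the inertia matrix confine fast motion to a channel with many switchbacks. The system moves quickly on the legs that point toward the target and slowly on those that point away. The switching gain increases with speed, so the controller supplies more energy on the first kind of leg than it removes on the second.

### A. Construction of the Plant

Let $\mathbf i_1,\mathbf i_2$ be the first two coordinate vectors. Put $b=\Omega\mathbf i_1$, so that $\mathbf i_1^Tb>0$. When $q\approx x\mathbf i_1$ and $\dot q=xv$ with $x$ large, the leading term of (3) is $\hat\theta_mx^pF(v)$, where
$$F(v)=-(1+\|v\|^2)^{p/2}\frac{v+b}{\|v+b\|}. \tag{15}$$

**Lemma 5.** There are a smooth regular curve $\zeta:\mathbb R\to\mathbb R^n$ and numbers $0<\lambda_1<\lambda_2$ such that:

- $\zeta(x+2\pi)=\zeta(x)+2\pi\mathbf i_1$, and $\zeta$ projects to an embedded circle in the torus $\mathbb T^n=\mathbb R^n/(2\pi\mathbb Z)^n$;
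- $\zeta'$ is never a negative multiple of $b$;
- $P(\lambda_1)>0>P(\lambda_2)$, where
$$P(\lambda)=\int_0^{2\pi}\zeta'^TF(\lambda\zeta')\,dx. \tag{16}$$

*Proof.* The curve $\zeta_0(t)=t\,\mathbf i_1+\sin t\,\mathbf i_2$ has the first two properties. Choose a short interval on which $\zeta_0'$ is not parallel to $b$. For $t$ in this interval and small $|h|$, the map $(t,h)\mapsto\zeta_0(t)+hb$ is an embedding into $\mathbb T^n$. Its image meets $\zeta_0$ only at $h=0$.

Let $\chi\ge0$ be a small nonzero smooth function supported inside the interval, extended with period $2\pi$. For every integer $j\ge1$, the curve
$$\zeta_j(t)=\zeta_0(t)+\chi(t)\sin(jt)\,b$$
is regular and has the first two properties.

Assign to each direction $v\ne0$ the velocity
$$W(v)=\Big(\frac{\|b\|}2-\frac{b^Tv}{4\|v\|}\Big)\frac v{\|v\|}.$$
Then $0<\|W\|\le3\|b\|/4$, $W(b)=b/4$ and $W(-b)=-3b/4$. Let $\Phi(v)=v^TF(W(v))$ and $\Phi(0)=0$. This function is positively homogeneous of degree one and smooth away from zero, so it is globally Lipschitz. Because $p>0$,
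$$\Phi(b)+\Phi(-b)=\|b\|\Big[\big(1+\tfrac9{16}\|b\|^2\big)^{p/2}-\big(1+\tfrac1{16}\|b\|^2\big)^{p/2}\Big]>0.$$
Since $\zeta_j'=j\chi(t)\cos(jt)\,b+O(1)$,
$$\lim_{j\to\infty}\frac1j\int_0^{2\pi}\Phi(\zeta_j')\,dt=\frac{\Phi(b)+\Phi(-b)}\pi\int_0^{2\pi}\chi\,dt>0.$$

Fix $j$ for which the integral on the left is positive. Reparametrize $\zeta_j$ as $\zeta$ so that $\lambda_1\zeta'=W(\zeta')$, with $\lambda_1>0$ chosen to keep the period $2\pi$. The integral is unchanged and now equals $P(\lambda_1)$.

Finally, take $\lambda_2>\|b\|/\min\|\zeta'\|$. Then $\lambda_2>\lambda_1$, and the integrand of $P(\lambda_2)$ is negative. ∎

The normal bundle of the circle is orientable, hence trivial. Let $E(x)$ be a smooth $2\pi$-periodic matrix whose $n-1$ columns form an orthonormal basis of $\zeta'(x)^\perp$.

The force $F$ damps transverse motion. Put $v=\lambda\zeta'(x)$ with $\lambda>0$. The gradient of $(1+\|v\|^2)^{p/2}$ is parallel to $v$, and $E^Tv=0$. Differentiating (15) therefore gives, for $w\in\mathbb R^{n-1}$,
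$$w^TE^TF'(v)Ew\le-D\|w\|^2,\qquad D(x,\lambda)=\frac{(1+\|v\|^2)^{p/2}\,(v^T(v+b))^2}{\|v\|^2\,\|v+b\|^3}. \tag{17}$$
Moreover $\int_0^{2\pi}D\,dx>0$, because $\int_0^{2\pi}\zeta'^T(\lambda\zeta'+b)\,dx>2\pi\,\mathbf i_1^Tb>0$.

For small $z_0$, the formula $q=\zeta(x)+E(x)z$ with $\|z\|<2z_0$ defines tubular coordinates in $\mathbb T^n$. Define $M_0$ on $\|z\|\le z_0$ by
$$\dot q^TM_0(q)\dot q=\frac{\dot x^2}{1+\kappa^2\|z\|^2}+\|\dot z\|^2. \tag{18}$$
Extend it to a smooth metric on $\mathbb T^n$ with a partition of unity, and lift it to $\mathbb R^n$. The constant $\kappa$ is chosen in Lemma 6.

For $x,\dot x>0$, introduce
$$J=\frac{\dot x}{1+\kappa^2\|z\|^2},\qquad\lambda=\frac Jx,\qquad y=\kappa z,\qquad w=\frac{\dot z}J,$$
$$a^2=\|y\|^2+\|w\|^2,\qquad H=\lambda a^2.$$
Thus $\lambda$ measures speed relative to distance, and $H$ measures transverse oscillation. The velocity is $\dot q=x\lambda U$, where
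$$U=(1+\|y\|^2)X+Ew,\qquad X=\zeta'+E'y/\kappa.$$

Put $Q=(\tau-g-f-d)/(\mu J^2)$. Lagrange's equations for (18) are
$$\dot J=J^2X^TQ,\qquad\ddot z=J^2(-\kappa^2z+E^TQ).$$
Change time by $d\vartheta=J\,dt$, and denote derivatives in $\vartheta$ by a subscript. Then
$$\begin{aligned}x_\vartheta&=1+\|y\|^2,&(\ln\lambda)_\vartheta&=X^TQ-(1+\|y\|^2)/x,\\ y_\vartheta&=\kappa w,&w_\vartheta&=-\kappa y+E^TQ-(X^TQ)w,\end{aligned} \tag{19}$$
and consequently
$$H_\vartheta=\lambda\big[2Ew+(\|y\|^2-\|w\|^2)X\big]^TQ-H(1+\|y\|^2)/x. \tag{20}$$

Call a *free passage* a solution of
$$x_\vartheta=1+\|y\|^2,\qquad y_\vartheta=\kappa w,\qquad w_\vartheta=-\kappa y,\qquad\lambda_\vartheta=0$$
over an interval on which $x$ increases by $2\pi$. Both $a$ and $H$ are constant on a free passage. Associate with it the integrals
$$\mathcal P=\int X^TF(\lambda U)\,d\vartheta,\qquad\mathcal D=\lambda\int\big[2Ew+(\|y\|^2-\|w\|^2)X\big]^TF(\lambda U)\,d\vartheta.$$
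For $H_*>0$, define the regions
$$\mathcal B=\{\lambda_1\le\lambda\le\lambda_2,\ H\le H_*\},\qquad\mathcal B'=\{\lambda_1/2\le\lambda\le2\lambda_2,\ H\le2H_*\}.$$

**Lemma 6.** One can choose $H_*$, $\kappa$ and $0<\eta<(\lambda_2-\lambda_1)/3$ so that the following hold. On $\mathcal B'$, one has $a\le1$, $\|z\|<z_0$ and $\|\lambda U+b\|\ge\eta$. Every free passage in $\mathcal B$ satisfies

- $\mathcal P\ge\eta$ if $\lambda\le\lambda_1+\eta$;
- $\mathcal P\le-\eta$ if $\lambda\ge\lambda_2-\eta$;
- $\mathcal D\le-\eta$ if $H\ge H_*/2$.

*Proof.* The $O$-constants in this proof are independent of $\kappa$ and of the passage. Since $U=\zeta'+Ew+O(a^2+1/\kappa)$ and $\lambda\zeta'+b\ne0$, the claims on $\mathcal B'$ hold for small $H_*$, large $\kappa$ and small $\eta$. The same expansion gives
$$\mathcal P=P(\lambda)+O(a+1/\kappa).$$

Write $F_0=F(\lambda\zeta')$. Expand $F$ to first order, and use (17) together with $2\|w\|^2=a^2-(\|y\|^2-\|w\|^2)$. The integrand of $\mathcal D/\lambda$ is then at most
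$$-\lambda Da^2+2w^TE^TF_0+(\|y\|^2-\|w\|^2)(\lambda D+\zeta'^TF_0)+O(a^3+1/\kappa).$$
On a free passage, $w=y_\vartheta/\kappa$ and $\|y\|^2-\|w\|^2=-(y^Tw)_\vartheta/\kappa$. Their coefficients above are smooth periodic functions of $x$. Integration by parts shows that the second and third terms contribute $O(1/\kappa)$. Hence
$$\mathcal D\le-\lambda^2a^2\int_0^{2\pi}D\,dx+O(a^3+1/\kappa).$$
The last integral has a positive minimum over $\lambda\in[\lambda_1,\lambda_2]$. Choose first $H_*$ small, then $\kappa$ large, and finally $\eta$ small. ∎

### B. Proof of Divergence

*Proof of Theorem 3.* Start at $x(0)=x_0$, with $H<H_*/2$ and with $\lambda$ in the open middle third of $[\lambda_1,\lambda_2]$. As $x_0$ ranges over all sufficiently large values, these states form a nonempty open set.

Below, $K_*$ denotes constants that depend only on $n,p,\Omega$. The term $o(1)$ tends to zero as $x_0\to\infty$, uniformly in $x$ and in the solution. All estimates are made while the solution remains in $\mathcal B'$. Steps 2 and 3 show that it never leaves.

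**Step 1: the gains.** On $\mathcal B'$, one has $e=x\mathbf i_1+O(1)$ and
$$\|\xi\|=x(1+\|\lambda U\|^2)^{1/2}+O(1),\qquad s=x(\lambda U+b)+O(1). \tag{21}$$
For large $x_0$, each of $\dot x$, $\|\xi\|$ and $\|s\|$ thus lies between $x/K_*$ and $K_*x$. Both laws give
$$\begin{gathered}\hat\theta_i\le\hat\theta_i(0)+K_*\alpha_ix^{p_i}(x-x_0),\qquad\gamma\le\gamma(0)+K(x-x_0),\\ |d\hat\theta_m/dx|\le Kx^p,\qquad\hat\theta_m\ge cx^p(x-x_0)-K.\end{gathered} \tag{22}$$
The first three bounds follow directly from (5) or (6). For Law A, the last follows by integrating (12). For Law B, it follows from $d\hat\theta_m/dx\ge cx^p-K\hat\theta_m/x$ with the integrating factor $x^K$. Both arguments use $x^{h+1}-x_0^{h+1}\ge x^h(x-x_0)$ for $h\ge0$.

**Step 2: start-up.** By (22),
$$\|Q\|\le K\big(x^{-1}+x^{2p-2}(x-x_0)\big).$$
Put $l=x_0^{1-3p/2}$. By (19) and (20), on $x_0\le x\le x_0+l$ the quantities $\ln\lambda$ and $H$ change by at most
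$$K\big(l/x_0+x_0^{2p-2}l^2\big)=O(x_0^{-p}).$$
So the solution reaches $x_0+l$ inside $\mathcal B$.

**Step 3: trapping.** Let $x\ge x_0+l$. Since $l\to\infty$, (22) gives $\hat\theta_m\asymp x^p(x-x_0)$. Define
$$\epsilon=\frac{\hat\theta_mx^p}{\mu J^2},\qquad\bar\epsilon=\frac{\alpha_m}\mu x_0^{2p-1}.$$
Because $p>0$, one has $x\epsilon\ge cx^{2p}(1-x_0/x)\ge cx_0^{p/2}$. Because $p\le1/2$, one has $\epsilon\le K_*\bar\epsilon+o(1)$.

By (22), the other terms of $\hat\rho$ are $o(1)$ relative to $\hat\theta_m\|\xi\|^p$. The forces $e$, $Gs$, $g$, $f$ and $d$ are $O(x)$, so they contribute $O(1/x)$ to $Q$. Together with (21), this gives
$$Q=\epsilon\big(F(\lambda U)+o(1)\big),\qquad1/x=\epsilon\,o(1). \tag{23}$$

The number $\bar\epsilon$ can be made as small as needed. For $p<1/2$, take $x_0$ large. For $p=1/2$, take $c_*$ small.

Consider an interval that starts in $\mathcal B$, with $\epsilon=\epsilon_0$, and on which $x$ increases by $2\pi$. Its length in $\vartheta$ is at most $2\pi$. By (19), (20) and (23), $\lambda$ and $H$ change by at most $K_*\bar\epsilon+o(1)$, so the solution stays in $\mathcal B'$. By (22), $\hat\theta_m$ changes by a factor $1+o(1)$, and so does $x$. Hence
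$$|\epsilon/\epsilon_0-1|\le K_*\bar\epsilon+o(1).$$

By Gronwall's inequality, $(x,y,w,\lambda)$ stays within $K_*\bar\epsilon+o(1)$ of the free passage with the same initial data. The two end times differ by the same order, since $x_\vartheta\ge1$. Integrating (19) and (20) over the interval gives the increments
$$\Delta\ln\lambda=\epsilon_0(\mathcal P+r_1),\qquad\Delta H=\epsilon_0(\mathcal D+r_2),\qquad|r_1|,|r_2|\le K_*\bar\epsilon+o(1). \tag{24}$$

For small $\bar\epsilon$ and large $x_0$, one has $|r_1|,|r_2|,|\Delta\lambda|<\eta$ and $|\Delta H|<H_*/2$. Now apply Lemma 6. If $\lambda$ starts within $\eta$ of an endpoint of $[\lambda_1,\lambda_2]$, its increment points inward. Otherwise the increment is too small to reach an endpoint. Likewise, $H$ decreases if it starts at or above $H_*/2$, and otherwise it ends below $H_*$. So the interval ends in $\mathcal B$.

By induction, the solution stays in $\mathcal B'$ forever. There $\lambda_1x/2\le\dot x\le4\lambda_2x$. The solution therefore exists for all $t\ge0$, and
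$$\|e(t)\|\ge\tfrac12x(t)\ge\tfrac12x_0\exp(\lambda_1t/2).\qquad∎$$

**Corollary 1.** Let $n\ge2$, and fix a controller (3)–(4) of degree $p>0$ with Law A or Law B, including its initial gains. All its solutions are bounded, for every plant with Properties 1–4, if and only if $p>1/2$.

*Proof.* For $p>1/2$, apply Theorem 1. For $p\le1/2$, apply Theorem 3 with $\mu\ge\alpha_m/c_*$. ∎

**Remark 3.** The divergence is caused by the switching term itself. In Theorem 3, take $g=f=d=0$, $q^d=0$ and $G=\Omega=I$. Deleting the switching term leaves $\tau=-2q-\dot q$. This proportional-derivative law stabilizes the same plant globally and asymptotically, by the energy argument of Takegaki and Arimoto [16].

Table I collects the results.

**Table I. Global boundedness under Laws A and B**

| Plant | Degree | Outcome |
|---|---|---|
| $C\equiv0$ | $p>0$ | Holds for every tuning |
| General | $p>1/2$ | Holds for every tuning |
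| General, $n\ge2$ | $p=1/2$ | Holds on each plant for large $\alpha_m$; each tuning fails on some plant |
| General, $n\ge2$ | $0<p<1/2$ | Given $p$ and $\Omega$, one plant defeats every choice of the other parameters |

## IV. Conclusions

For the increase-decrease and leakage laws, the regressor need not match the quadratic uncertainty bound of an EL system. Every degree above $1/2$ suffices. With two or more degrees of freedom, no positive degree up to $1/2$ gives a controller that works for the whole class. In particular, the version of ASRC proposed for Coriolis-free plants is valid for all plants in the class, and its peak torque grows one order more slowly than that of the quadratic version.

The diverging plant has a purpose-built inertia matrix, and the diverging solutions start from large errors. Whether the same mechanism occurs in a conventional serial arm remains open.
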